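\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\msc}{\mu^{\rm sc}}
\newcommand{\supp}{\operatorname{supp}}

\title{Mean-field control under dynamic expectation constraints: Singular multipliers and the quasi-analytic threshold}
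\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum principle of Bo, Wang and Yu for constrained mean-field control attaches a Radon measure on $[0,T]$ to each dynamic expectation constraint. This paper studies when that measure can have a singular continuous (Cantor) part. We consider one constraint, a drift $b(x)+B\alpha$, a uniformly elliptic diffusion $\sigma(x)$ and a uniformly convex control cost. The other costs and the constraint are smooth functions of time and of finitely many expectations of the state. We first prove that the Cantor part of a normal multiplier is carried by the times at which the constraint has infinite order. The order may vary in time and the contact set is arbitrary. We then identify the exact regularity threshold. If $b$, $\sigma$ and the observables in the constraint lie in a quasi-analytic Denjoy-Carleman class, there is no Cantor part under the Mangasarian-Fromovitz condition. Every non-quasi-analytic class contains a planar system for which \emph{every} non-negative Radon measure with compact support in $(0,T]$ is the unique multiplier for some smooth barrier. We also show that the positive result fails for a law-dependent drift, and we exclude Cantor parts for deterministic problems with analytic Hamiltonian and constraint that start off the boundary.
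\end{abstract}

\section{Introduction}\label{sec:intro}

Risk limits and service requirements in finance and engineering often take the form of a bound on an expectation that must hold at every time. The Lagrange multiplier of such a dynamic expectation constraint is a measure $\mu$ on the time interval, and it drives the adjoint backward SDE (BSDE). Its absolutely continuous part is a running price of the constraint, and its atoms are jumps of the adjoint process. A singular continuous part would be neither. It would be missed by any description of the optimum through a differential equation and jump conditions.

Measure-valued multipliers are available in great generality. For example, Frankowska et al. \cite{FZZ} and Hu et al. \cite{HTX} obtain them for controlled diffusions with expectation constraints; Urrea and Treum\'un \cite{UT} treat non-smooth state constraints on the Wasserstein space; Bo et al. \cite[Theorem 3.12]{BWY} state a stochastic maximum principle (SMP) of Fritz-John (FJ) type for extended mean-field control (MFC). In that SMP, $\mu$ is a non-negative Radon measure supported on the contact set, and nothing more is asserted about its structure.

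Finer information has been obtained when the control acts directly on the constraint. The closest result is due to Daudin \cite{Daudin}. For a Fokker-Planck equation with fully controlled drift, he proves under a transversality condition that $\mu$ has a bounded density, apart from a terminal atom; see also Chaintron and Conforti \cite{CC}, and Hager \cite{Hager} for the deterministic prototype. These results concern constraints of order one. For deterministic constraints of higher order, Jacobson et al. \cite{JLS} study junction conditions; Robbins \cite{Robbins} shows that contact times can accumulate; Hartl et al. \cite{HSV} survey a theory in which piecewise regularity of the multiplier is commonly assumed. In a different direction, Qian \cite{Qian} recently exhibits a singular continuous multiplier for a mean-reflected backward equation. We know of no result that either excludes or forces a Cantor part for a smooth stochastic control problem with an expectation constraint of higher order.

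In the present paper, we ask how far the conclusion ``$\mu$ is a Radon measure'' in \cite{BWY} can be improved. We work with one constraint and a subclass of their model:
\[
\d X_t=(b(X_t)+B\alpha_t)\d t+\sigma(X_t)\d W_t,\qquad \Psi(t,\E[h(X_t)])\ge0,\quad\forall t\in[0,T].
\]
The data are smooth, the noise is uniformly elliptic, the control is unconstrained and its cost is uniformly convex (Assumption \ref{ass}). The constant matrix $B$ may have any rank. Suppose that the derivatives of order $j$ of $b,\sigma,h$ are bounded by $C^{j+1}M_j$, where $M_0=M_1=1$ and $M_j/j!$ is log-convex. Our main result (Corollary \ref{cor:main}) is the following alternative.
\begin{itemize}
\item If $\sum_jM_j/M_{j+1}=\infty$, as for uniformly analytic coefficients, then no multiplier has a Cantor part under the Mangasarian-Fromovitz constraint qualification (MFCQ). The costs and $\Psi$ only need to be smooth.
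\item If $\sum_jM_j/M_{j+1}<\infty$, as for Gevrey coefficients of any index larger than one, then no improvement is possible. For one fixed planar system, every non-negative Radon measure with compact support in $(0,T]$ is the unique multiplier of a constraint $\E[h(X_t)]\ge a(t)$ with $a\in C^\infty$, and MFCQ holds.
\end{itemize}

More concretely, we view the optimality system as an equation $\d z=\D(z)\d t+\N(z)\mu(\d t)$ for the law of the state and a decoupling potential. At almost every point for the Cantor part, $\mu$ moves infinitely faster than time. As a result, a quantity that vanishes at these points can be differentiated along $\D$ and $\N$ \emph{separately} (Lemma \ref{lem:sep}). An induction on Lie brackets then shows that the constraint has infinite order there (Theorem \ref{thm:order}). For quasi-analytic coefficients, infinite order implies that the control has no first-order effect on the constraint, which MFCQ forbids (Theorem \ref{thm:qa}). Otherwise the noise can carry the effect of the control to the constraint instantly, but to infinite order in time. This smooths out an arbitrary multiplier (Theorem \ref{thm:every}).

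Several ingredients have precedents. Lemma \ref{lem:sep} plays the role that Norris' lemma \cite{Norris} plays for Brownian motion. Extracting bracket relations from accumulating zeros is familiar from the study of Fuller singularities, see Boarotto and Sigalotti \cite{BS}. The step from infinite order to no effect adapts the theory of quasi-analytic vectors (Chernoff \cite{Chernoff}) through the wave-to-heat transmutation (Kannai \cite{Kannai}).

The remainder of the paper has the following structure. Section \ref{sec:abstract} recalls three classical theorems and proves the separation lemma. Section \ref{sec:mfc} formulates the constrained MFC problem and proves the positive results. Section \ref{sec:examples} shows that they are sharp, and discusses deterministic problems and law-dependent drifts. Two auxiliary results are proved in Appendix \ref{app}.

\medskip
\noindent{\bf Notations.}\quad The following notation is used throughout.
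\begin{center}
\begin{tabular}{ll}
$\Mc^+[0,T]$ & Non-negative Radon measures on $[0,T]$\\
$\mu=\rho\,\d t+\mu^{\rm at}+\msc$ & Absolutely continuous, atomic and Cantor parts of $\mu$\\
$C_b^\infty$ & Functions on $\R^n$ that are bounded with all their derivatives\\
$\|\cdot\|_j$ & The norm of $C_b^j(\R^n)$\\
$\langle\varphi,m\rangle$ & Action of a measure or functional $m$ on $\varphi$\\
$\mathbb{L}^2_{\mathbb F}$ & Square-integrable progressive processes with values in $\R^l$\\
$C$ & A constant that may change from line to line
\end{tabular}
\end{center}

\section{Singular Measures in Optimality Systems}\label{sec:abstract}

\subsection{A review of classical results}

We use three theorems from real analysis.
\begin{itemize}
\item[(F1)] (de la Vall\'ee Poussin, \cite[Chapter IV, \S9]{Saks}) Let $\mu\in\Mc^+[0,T]$. As $s\downarrow t$, the ratio $\mu((t,s])/(s-t)$ tends to $+\infty$ for $\msc$-a.e. $t$, and to $\rho(t)$ for Lebesgue-a.e. $t$.
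\item[(F2)] (Denjoy-Carleman, \cite[Section 1.3]{Hormander}) Let $(N_j)$ be positive and log-convex, and consider smooth functions on an interval with $|q^{(j)}|\le C^{j+1}N_j$. If $\sum_jN_j/N_{j+1}=\infty$, such a function vanishes identically once all its derivatives vanish at one point. If the sum is finite, every open interval supports such a function $q\ge0$, $q\neq0$, with compact support.
\item[(F3)] (Titchmarsh, \cite[Theorem 4.3.3]{Hormander}) For nonzero compactly supported distributions on $\R$, $\min\supp(\nu_1*\nu_2)=\min\supp\nu_1+\min\supp\nu_2$.
\end{itemize}

A \emph{weight sequence} is a positive sequence $M=(M_j)_{j\ge0}$ such that $M_0=M_1=1$ and $\bar M_j:=M_j/j!$ is log-convex. Then $M$ is log-convex, $\bar M$ is non-decreasing and $\bar M_i\bar M_j\le\bar M_{i+j}$. We write $\varphi\in C_b^M$ if there is $C$ such that $\|\partial^\gamma\varphi\|_0\le C^{|\gamma|+1}M_{|\gamma|}$ for all multi-indices $\gamma$. By the Leibniz rule, $C_b^M$ is an algebra. It is called \emph{quasi-analytic} if $\sum_jM_j/M_{j+1}=\infty$.

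\subsection{The separation lemma}

Let $\Z$ be a real vector space. Let $\A$ be a vector space of real functions on $\Z$ that are smooth on every finite-dimensional affine subspace. For a vector field $S:\Z\to\Z$ and $Q\in\A$, write $SQ(z):=\frac{\d}{\d\epsilon}Q(z+\epsilon S(z))|_{\epsilon=0}$. Fix $\mu\in\Mc^+[0,T]$, a path $(z_t)_{t\in(0,T)}$ in $\Z$ and two vector fields $\D,\N$ such that
\begin{itemize}
\item[(H1)] $\D$ and $\N$ map $\A$ into $\A$, and $\N(z+\theta\N(z))=\N(z)$ for all $z\in\Z$ and $\theta\in\R$;
\item[(H2)] for all $Q\in\A$ and $t\in(0,T)$, with $\theta_s:=\mu((t,s])$,
\begin{equation}\label{expansion}
Q(z_s)=Q\big(z_t+\theta_s\N(z_t)\big)+(s-t)\,\D Q(z_t)+o(s-t),\qquad s\downarrow t.
\end{equation}
\end{itemize}
Define $\I:=\{Q\in\A;~Q(z_t)=0\text{ for $\msc$-a.e. }t\}$.

\begin{lemma}[Separation]\label{lem:sep}
Under {\rm(H1)-(H2)}, the following statements hold.
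\begin{itemize}
\item[{\rm(i)}] If $Q\in\I$, then $\N Q\in\I$.
\item[{\rm(ii)}] If $Q\in\I$ and $\theta\mapsto Q(z_t+\theta\N(z_t))$ is real-analytic for $\msc$-a.e. $t$, then $\D Q\in\I$.
\item[{\rm(iii)}] For any $Q\in\A$, we have $\D Q(z_t)+\rho(t)\N Q(z_t)=0$ for Lebesgue-a.e. $t$ with $Q(z_t)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E:=\{t;~Q(z_t)=0\}$. All but countably many $t\in E$ are limits from the right of points $s\in E$, and countable sets are null for both $\msc$ and Lebesgue measure. Along such $s\downarrow t$ we have $\theta_s\to0$, and \eqref{expansion} gives
\[
0=\theta_s\N Q(z_t)+O(\theta_s^2)+(s-t)\D Q(z_t)+o(s-t).
\]
By (F1), dividing by $\theta_s$ proves (i), and dividing by $s-t$ proves (iii).

For (ii), iterate (i) to get $\N^jQ\in\I$ for all $j$. By (H1), $\N^jQ(z_t)$ is the $j$-th derivative at zero of $\theta\mapsto Q(z_t+\theta\N(z_t))$. This function is analytic, so it vanishes identically for $\msc$-a.e. $t$. Along $s\in E$, \eqref{expansion} now reads $0=(s-t)\D Q(z_t)+o(s-t)$.
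\end{proof}

\section{MFC Problems with a Dynamic Expectation Constraint}\label{sec:mfc}

\subsection{Formulation of the problem}

Let $W$ be an $r$-dimensional Brownian motion and $\kappa$ an independent square-integrable random vector in $\R^n$. Let $\mathbb F$ be the augmented filtration that they generate. For $\alpha\in\mathbb L^2_{\mathbb F}$, let
\begin{equation}\label{state}
\d X^\alpha_t=(b(X^\alpha_t)+B\alpha_t)\d t+\sigma(X^\alpha_t)\d W_t,\qquad X_0^\alpha=\kappa.
\end{equation}
We consider the constrained MFC problem
\begin{equation}\label{problem}
\begin{cases}
\displaystyle\text{minimize } J(\alpha):=\E\left[\int_0^T\ell(t,\alpha_t)\d t\right]+\int_0^TF(t,\E[h^0(X_t^\alpha)])\d t+G(\E[h^0(X_T^\alpha)]);\\[0.9em]
\text{subject to } y_\alpha(t):=\Psi(t,\E[h(X_t^\alpha)])\ge0,\quad\forall t\in[0,T].
\end{cases}
\end{equation}

\begin{ass}\label{ass}
\begin{itemize}
\item[{\rm(A1)}] The entries of $b$, $\sigma$, $h:\R^n\to\R^d$ and $h^0:\R^n\to\R^{d_0}$ belong to $C_b^\infty$. The matrix $B\in\R^{n\times l}$ is constant, and $\sigma\sigma^\top\ge cI$ for some $c>0$.
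\item[{\rm(A2)}] The real functions $\ell,F,G,\Psi$ are $C^\infty$ on $\R^{1+l}$, $\R^{1+d_0}$, $\R^{d_0}$, $\R^{1+d}$ respectively, and $cI\le\nabla_v^2\ell(t,v)\le c^{-1}I$.
\end{itemize}
\end{ass}

This assumption is in force until the end of Section \ref{sec:every}. Fix a feasible control $\widehat\alpha$ with state $\widehat X$. Let $m_t$ be the law of $\widehat X_t$ and $\Cc:=\{t;~y_{\widehat\alpha}(t)=0\}$ the contact set. The linearized data are the following functions of $x$:
\[
\psi_t:=\nabla_\xi\Psi(t,\langle h,m_t\rangle)\cdot h,\qquad f_t:=\nabla_\xi F(t,\langle h^0,m_t\rangle)\cdot h^0,\qquad g:=\nabla G(\langle h^0,m_T\rangle)\cdot h^0.
\]
Put $\mathcal G(x,p,q):=\nabla_x[b(x)\cdot p+\mathrm{tr}(\sigma(x)q^\top)]$. For $r_0\ge0$ and $\mu\in\Mc^+[0,T]$, the adjoint BSDE of \cite{BWY}, in its right-continuous version, is
\begin{align}\label{BSDE}
Y_t&=r_0\nabla g(\widehat X_T)+\int_t^T\big(\mathcal G(\widehat X_s,Y_s,Z_s)+r_0\nabla f_s(\widehat X_s)\big)\d s\nonumber\\
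&\quad-\int_{(t,T]}\nabla\psi_s(\widehat X_s)\mu(\d s)-\int_t^TZ_s\d W_s.
\end{align}

\begin{definition}
A nonzero pair $(r_0,\mu)$ is an \emph{FJ pair} at $\widehat\alpha$ if $\supp\mu\subset\Cc$ and
\begin{equation}\label{SMP}
r_0\nabla_v\ell(t,\widehat\alpha_t)+B^\top Y_t=0,\qquad\d t\times\d\mathbb P\text{-a.e.}
\end{equation}
We call $\mu$ a \emph{multiplier} at $\widehat\alpha$ if $(1,\mu)$ is an FJ pair.
\end{definition}

For problem \eqref{problem}, Theorem 3.12 of \cite{BWY} states that an FJ pair exists at every optimal control. We do not use that theorem. Our positive results apply to every multiplier, and in the examples we construct the multiplier directly.

Let $\dot y_\beta(t):=\frac{\d}{\d\epsilon}y_{\widehat\alpha+\epsilon\beta}(t)|_{\epsilon=0}$, which is linear in $\beta\in\mathbb L^2_{\mathbb F}$ and continuous in $t$. The usual duality between \eqref{BSDE} and the linearized state equation gives
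\begin{equation}\label{duality}
\frac{\d}{\d\epsilon}\Big(r_0J(\widehat\alpha+\epsilon\beta)-\int y_{\widehat\alpha+\epsilon\beta}\,\d\mu\Big)\Big|_{\epsilon=0}=\E\left[\int_0^T\beta_t\cdot\big(r_0\nabla_v\ell(t,\widehat\alpha_t)+B^\top Y_t\big)\d t\right].
\end{equation}
Thus \eqref{SMP} says that the Lagrangian is stationary. We say that MFCQ holds at $\widehat\alpha$ if $\dot y_\beta>0$ on $\Cc$ for some $\beta$. By the separation theorem in $C(\Cc)$ and \eqref{duality}, MFCQ holds iff there is no FJ pair with $r_0=0$.

Let $L:=\frac12\mathrm{tr}(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$, let $P_\tau$ be its semigroup, and write $\B\varphi:=B^\top\nabla\varphi$. We use the following standard consequences of (A1), see e.g. \cite{Lunardi}. For $\varphi\in C_b^\infty$, $j\ge0$ and $0<\tau\le T$,
\begin{equation}\label{semigroup}
\|P_\tau\varphi\|_j+\sqrt\tau\,\|P_\tau\varphi\|_{j+1}\le C_j\|\varphi\|_j.
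\end{equation}
Moreover $\partial_\tau P_\tau\varphi=LP_\tau\varphi=P_\tau L\varphi$ in every $C_b^j$, and $\tau\mapsto P_\tau\varphi$ is real-analytic from $(0,\infty)$ to $C_b^1$.

\begin{definition}
The \emph{order} of $\varphi\in C_b^\infty$ is $\inf\{k\ge1;~\B L^{k-1}\varphi\neq0\}\in\{1,2,\ldots,\infty\}$. We call $\varphi$ \emph{inert} if $\B P_\tau\varphi=0$ for all $\tau\ge0$. We call it \emph{flat} if it has infinite order and is not inert.
\end{definition}

The order counts how many times $\E[\varphi(X_t^\alpha)]$ must be differentiated before the control appears. Differentiating at $\tau=0$ shows that an inert function has infinite order. For inert $\varphi$, It\^o's formula for $P_{t-s}\varphi(X_s^\alpha)$ gives
\begin{equation}\label{inert}
\E[\varphi(X_t^\alpha)]=\E[P_t\varphi(\kappa)]\qquad\text{for every control }\alpha.
\end{equation}

Finally, set $H(t,p):=\sup_v\{-v\cdot p-\ell(t,v)\}$. Then $H$ is smooth, $cI\le\nabla_p^2H\le c^{-1}I$, and $\nabla_v\ell(t,v)+p=0$ iff $v=-\nabla_pH(t,p)$. The next lemma replaces the BSDE by a smooth potential. Its proof is in Appendix \ref{app}.

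\begin{lemma}\label{lem:potential}
Let $\mu\in\Mc^+[0,T]$ and $g\in C_b^\infty$, and let $f,\psi$ be continuous paths in a finite-dimensional subspace of $C_b^\infty$. There is a path $(u_t)_{t\in[0,T]}$, bounded and right-continuous in every $C_b^j$, such that for $0\le t\le s\le T$,
\begin{align}
u_t&=P_{T-t}g+\int_t^TP_{\tau-t}\big(f_\tau-H(\tau,\B u_\tau)\big)\d\tau-\int_{(t,T]}P_{\tau-t}\psi_\tau\,\mu(\d\tau),\label{mild}\\
u_s-u_t&=\int_t^s\big(-Lu_\tau+H(\tau,\B u_\tau)-f_\tau\big)\d\tau+\int_{(t,s]}\psi_\tau\,\mu(\d\tau).\label{HJB}
\end{align}
A control $\widehat\alpha\in\mathbb L_{\mathbb F}^2$ satisfies \eqref{BSDE}-\eqref{SMP} with these data and $r_0=1$ iff
\begin{equation}\label{feedback}
\widehat\alpha_t=-\nabla_pH(t,\B u_t(\widehat X_t)),\qquad\d t\times\d\mathbb P\text{-a.e.}
\end{equation}
In that case $m_t$ has full support in $\R^n$ for every $t>0$.
\end{lemma}

\subsection{The Cantor part and the order of the constraint}

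The next theorem requires no constraint qualification and no information on $\Cc$. Since $\Psi$ may be nonlinear, the order of $\psi_t$ may change with $t$.

\begin{theorem}[Location of the Cantor part]\label{thm:order}
Let $\mu$ be a multiplier at $\widehat\alpha$. Then $\psi_t$ has infinite order for $\msc$-a.e. $t$.
\end{theorem}

\begin{proof}
\emph{Step 1: the phase space.} Let $\Z:=\R\times(C_b^\infty)'\times C_b^\infty$, where the prime denotes the continuous dual, and write $z=(t,m,u)$. We use three families of maps.
\begin{itemize}
\item $\mathcal R$ is the algebra of $C_b^\infty$-valued functions of $(t,u)$ generated by the constant maps $\varphi\in C_b^\infty$, the derivatives $\partial^\gamma u$, and the expressions $q(t,\B u)$ with $q\in C^\infty(\R^{1+l})$.
\item $\A$ is the algebra of real functions on $\Z$ generated by $\langle\pi,m\rangle$ with $\pi\in\mathcal R$, and by the smooth functions of $(t,\langle h,m\rangle,\langle h^0,m\rangle)$.
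\item $\mathcal V$ consists of the vector fields $S=(S^t,S^m,S^u)$ that are finite combinations, with coefficients in $\A$, of
\[
(1,0,0),\qquad\big(0,\ \chi\mapsto\langle\pi\,\partial^\gamma\chi,m\rangle,\ 0\big),\qquad(0,0,\pi),\qquad\pi\in\mathcal R.
\]
\end{itemize}
The algebra $\mathcal R$ is stable under differentiation in $x$, in $t$, and in $u$ along a direction of $\mathcal R$. By the chain and Leibniz rules, every $S\in\mathcal V$ therefore maps $\A$ into $\A$. Likewise, $\mathcal V$ is stable under the bracket $[S,S']:=\d S'[S]-\d S[S']$, where $\d S'[S]$ is the derivative of $S'$ in the direction $S$. As usual, $[S,S']Q=S(S'Q)-S'(SQ)$.

Let $\mathcal T$ be the space of finite sums $\varphi(z)=\sum_iQ_i(z)\chi_i$ with $Q_i\in\A$ and $\chi_i\in C_b^\infty$. For $\varphi\in\mathcal T$, put $\N_\varphi:=(0,0,\varphi)\in\mathcal V$. The formulas for $\psi_t$ and $f_t$, with $m$ in place of $m_t$, define elements $\psi,f\in\mathcal T$. We set $y:=\Psi(t,\langle h,m\rangle)\in\A$ and $\N:=\N_\psi$, and define $\D\in\mathcal V$ by
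\[
\D^t=1,\qquad\langle\chi,\D^m\rangle=\langle L\chi-H_p\cdot\B\chi,m\rangle,\qquad\D^u=-Lu+H(t,\B u)-f.
\]
Here $H_p$ and $H_{pp}$ denote $\nabla_pH$ and $\nabla_p^2H$ evaluated at $(t,\B u)$. On $\mathcal T$, the field $\D$ acts on the coefficients $Q_i$, while $L$ and $\B$ act on the functions $\chi_i$. Hence $\D$ commutes with $L$ and $\B$. Condition (H1) holds because $\psi$ does not depend on $u$.

Let $z_t:=(t,m_t,u_t)$, with $u$ from Lemma \ref{lem:potential}. By It\^o's formula and \eqref{feedback}, $m_s-m_t=\int_t^s\D^m(z_\tau)\d\tau$ when tested against $C_b^\infty$. So $t\mapsto m_t$ is Lipschitz for the norm dual to $\|\cdot\|_2$, and $t\mapsto\psi_t,f_t$ are Lipschitz in every $C_b^j$. In particular,
\[
\int_{(t,s]}\psi_\tau\,\mu(\d\tau)=\theta_s\psi_t+o(s-t),\qquad s\downarrow t.
\]
Together with \eqref{HJB} and the right-continuity of $u$, this gives
\[
z_s=z_t+\theta_s\N(z_t)+(s-t)\D(z_t)+o(s-t)
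\]
in the norm $|t|+\|m\|_{(C_b^4)'}+\|u\|_j$, for every $j$. Each $Q\in\A$ is continuously differentiable for this norm when $j$ is large. Thus (H2) holds.

\emph{Step 2: $\I$ is stable under $\D$ and $\N$.} We write $\equiv$ for equality at $z_t$ for $\msc$-a.e. $t$. Stability under $\N$ is Lemma \ref{lem:sep}(i). Since $\supp\mu\subset\Cc$, we have $y\in\I$. As $y$ does not depend on $u$, Lemma \ref{lem:sep}(ii) gives $\D y\in\I$. Now $\D y=\partial_t\Psi+\langle L\psi-H_p\cdot\B\psi,m\rangle$, so
\[
0\equiv\N\D y=-\langle H_{pp}\B\psi\cdot\B\psi,m\rangle.
\]
Since $m_t$ has full support, $\B\psi\equiv0$. Whenever $\B\psi_t=0$, the function $\theta\mapsto Q(z_t+\theta\N(z_t))$ is a polynomial for every $Q\in\A$. Lemma \ref{lem:sep}(ii) therefore gives $\D\I\subset\I$.

If $\varphi=\sum_iQ_i\chi_i\in\mathcal T$ with linearly independent $\chi_i$, then $\varphi\equiv0$ iff every $Q_i$ lies in $\I$. Consequently,
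\begin{equation}\label{Tstable}
\varphi\in\mathcal T,\quad\varphi\equiv0\quad\Longrightarrow\quad\D\varphi\equiv0.
\end{equation}

\emph{Step 3: induction on brackets.} Direct differentiation gives two identities on $\Z$. For $S\in\mathcal V$ with $S^t=0$ and $\chi\in C_b^\infty$,
\begin{equation}\label{dDm}
\langle\chi,\d\D^m[S]\rangle=\langle L\chi,S^m\rangle-\langle H_p\cdot\B\chi,S^m\rangle-\langle H_{pp}\B S^u\cdot\B\chi,m\rangle.
\end{equation}
For $\varphi\in\mathcal T$,
\begin{equation}\label{bracket}
[\D,\N_\varphi]=\Big(0,\ \ \chi\mapsto\langle H_{pp}\B\varphi\cdot\B\chi,m\rangle,\ \ (\D+L)\varphi-H_p\cdot\B\varphi\Big).
\end{equation}
Put $y_j:=\D^jy\in\I$ and $\varphi_j:=(\D+L)^j\psi\in\mathcal T$. We claim that, for every $j\ge0$,
\begin{itemize}
\item[(a$_j$)] $\N_{\varphi_j}\I\subset\I$;
\item[(b$_j$)] $Sy_j\equiv\langle\varphi_j,S^m\rangle$ for every $S\in\mathcal V$ with $S^t=0$;
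\item[(c$_j$)] $\B\varphi_j\equiv0$.
\end{itemize}
Step 2 gives (a$_0$), and the chain rule gives (b$_0$). Assume (a$_j$) and (b$_j$). The field $[\D,\N_{\varphi_j}]$ preserves $\I$, because both $\D$ and $\N_{\varphi_j}$ do. Applying it to $y_j$ and using (b$_j$) and \eqref{bracket}, we obtain
\[
0\equiv[\D,\N_{\varphi_j}]y_j\equiv\langle H_{pp}\B\varphi_j\cdot\B\varphi_j,m\rangle.
\]
Full support yields (c$_j$). By \eqref{bracket}, it follows that $[\D,\N_{\varphi_j}]\equiv\N_{\varphi_{j+1}}$. Since $SQ(z)$ depends on $S$ only through the vector $S(z)$, this proves (a$_{j+1}$).

Now let $S\in\mathcal V$ with $S^t=0$. Then also $[\D,S]^t=0$. Using (b$_j$) for $S$ and for $[\D,S]$, and $\D\I\subset\I$, we get
\begin{align}\label{bstep}
Sy_{j+1}=\D(Sy_j)-[\D,S]y_j&\equiv\D\langle\varphi_j,S^m\rangle-\langle\varphi_j,[\D,S]^m\rangle\nonumber\\
&=\langle\D\varphi_j,S^m\rangle+\langle\varphi_j,\d\D^m[S]\rangle\equiv\langle\varphi_{j+1},S^m\rangle.
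\end{align}
The last step is \eqref{dDm} with $\chi=\varphi_j(z_t)$, in which (c$_j$) removes the last two terms. This proves (b$_{j+1}$) and closes the induction.

\emph{Step 4: conclusion.} Since $L=(\D+L)-\D$ and $\D$ commutes with $L$ and $\B$,
\[
\B L^j\psi=\sum_{i=0}^j\binom ji(-\D)^{j-i}\B\varphi_i\equiv0
\]
by (c$_i$) and \eqref{Tstable}. Hence, for $\msc$-a.e. $t$, we have $\B L^j\psi_t=0$ for all $j$.
\end{proof}

For a constraint that is linear in the law, the same computation bounds the density.

\begin{prop}[Constraints of finite order]\label{prop:finite}
Let the constraint be $\E[h(X_t^\alpha)]\ge a(t)$, where $a$ is smooth and the scalar function $h$ has order $k<\infty$. Then every multiplier has the form $\mu=\rho\,\d t+\mu^{\rm at}$, with $\rho\in L^\infty(\epsilon,T)$ for all $\epsilon>0$.
\end{prop}

\begin{proof}
Here $\psi_t=h$, so $\msc=0$ by Theorem \ref{thm:order}. In the notation of its proof, $\varphi_j=L^jh$, and $\B\varphi_j=0$ on all of $\Z$ for $j\le k-2$. Define $S_0:=\N$ and $S_{i+1}:=[\D,S_i]$. By \eqref{bracket}, $S_i=\N_{\varphi_i}$ for $i\le k-1$. By the computation \eqref{bstep}, (b$_j$) is an identity on $\Z$ for $j\le k-1$. So the functions $e_{i,j}:=S_iy_j$ satisfy
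\[
e_{i,j}=0\quad(i,j\le k-1),\qquad e_{k,k-1}=\Gamma:=\langle H_{pp}\B L^{k-1}h\cdot\B L^{k-1}h,m\rangle.
\]
Also $\D e_{i,j}=e_{i+1,j}+e_{i,j+1}$. Induction on $i+j$ gives $e_{i,j}=0$ for $i+j\le2k-2$, and then $e_{0,2k-1}=(-1)^k\Gamma$.

Apply Lemma \ref{lem:sep}(iii) successively to $y_0,\ldots,y_{2k-1}$. For Lebesgue-a.e. $t\in\Cc$, these functions vanish at $z_t$ and
\[
\rho(t)=(-1)^{k+1}\,y_{2k}(z_t)/\Gamma(z_t).
\]
The numerator is bounded. The denominator is at least $c\langle|\B L^{k-1}h|^2,m_t\rangle$, which is continuous and positive on $(0,T]$. Off $\Cc$, we have $\rho=0$ a.e.
\end{proof}

\subsection{Quasi-analytic coefficients}

We need the following estimate, proved in Appendix \ref{app}.

\begin{lemma}\label{lem:iterates}
If $M$ is a weight sequence and $b,\sigma,\varphi\in C_b^M$, then $\|L^j\varphi\|_1\le C^{j+1}M_{2j+1}$ for all $j\ge0$.
\end{lemma}

Even for $M_j=j!$, this bound only places $\tau\mapsto P_\tau\varphi$ in the Gevrey class of index two near $\tau=0$. That class is not quasi-analytic, which is why the next proof passes through the wave equation.

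\begin{theorem}[Absence of a Cantor part]\label{thm:qa}
Let $C_b^M$ be quasi-analytic and $b,\sigma\in C_b^M$.
\begin{itemize}
\item[{\rm(i)}] Every $\varphi\in C_b^M$ of infinite order is inert.
\item[{\rm(ii)}] If also $h\in C_b^M$ and {\rm MFCQ} holds at $\widehat\alpha$, then every FJ pair $(r_0,\mu)$ at $\widehat\alpha$ has $\msc=0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $w$ be the smooth solution on $\R\times\R^n$ of the strictly hyperbolic problem
\[
\partial_s^2w=Lw,\qquad w(0)=\varphi,\qquad\partial_sw(0)=0.
\]
Let $L_\varpi^2$ and $H_\varpi^1$ be the spaces with weight $\varpi(x):=\exp(-\sqrt{1+|x|^2})$. Since $|\nabla\varpi|\le\varpi$, the standard energy estimate gives
\begin{equation}\label{energy}
\|w(s)\|_{H_\varpi^1}+\|\partial_sw(s)\|_{L_\varpi^2}\le Ce^{C|s|}\|\varphi\|_{H_\varpi^1},
\end{equation}
with $C$ depending only on $L$. (It holds first for compactly supported data, and then in general by cut-off and finite speed of propagation.) The function $\partial_s^{2j}w$ solves the same problem with datum $L^j\varphi$.

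Fix $\zeta\in C_c^\infty(\R^n;\R^l)$ and set
\[
q(s):=\int\zeta\cdot\B w(s)\,\d x=-\int\operatorname{div}(B\zeta)\,w(s)\,\d x.
\]
By \eqref{energy} and Lemma \ref{lem:iterates}, $|q^{(2j)}|+|q^{(2j+1)}|\le C^{j+1}M_{2j+1}$ on each bounded interval. Thus $|q^{(i)}|\le C^{i+1}M_{i+1}$ there. At $s=0$, the odd derivatives of $q$ vanish, and $q^{(2j)}(0)=\int\zeta\cdot\B L^j\varphi\,\d x=0$. By (F2) with $N_i=M_{i+1}$, we get $q=0$. Hence $\B w(s)=0$ for all $s\in\R$.

By \eqref{energy}, the integral
\[
\widetilde w_\tau:=\frac1{\sqrt{4\pi\tau}}\int_\R e^{-s^2/4\tau}w(s)\,\d s
\]
converges in $H_\varpi^1$ and tends to $\varphi$ in $L^2_\varpi$ as $\tau\downarrow0$. Two integrations by parts in $s$ give $\partial_\tau\widetilde w=L\widetilde w$. The difference $\delta_\tau:=\widetilde w_\tau-P_\tau\varphi$ therefore satisfies the parabolic energy inequality $\frac{\d}{\d\tau}\|\delta_\tau\|^2_{L_\varpi^2}\le C\|\delta_\tau\|^2_{L_\varpi^2}$ with $\delta_0=0$. So $P_\tau\varphi=\widetilde w_\tau$ and $\B P_\tau\varphi=0$.

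(ii) MFCQ gives $r_0>0$, so we may take $r_0=1$. If $\msc\ne0$, Theorem \ref{thm:order} provides $t\in\Cc$ at which $\psi_t$ has infinite order. This function is a linear combination of the entries of $h$, so it is inert by (i). By \eqref{inert},
\[
\dot y_\beta(t)=\frac{\d}{\d\epsilon}\E\big[\psi_t(X_t^{\widehat\alpha+\epsilon\beta})\big]\Big|_{\epsilon=0}=0
\]
for all $\beta$. This contradicts MFCQ.
\end{proof}

\section{Sharpness and Related Control Problems}\label{sec:examples}

\subsection{Prescribing the multiplier}\label{sec:every}

For a scalar $h\in C_b^\infty$ and a barrier $a\in C^\infty$, consider the following special case of \eqref{problem}:
\begin{equation}\label{linear}
\text{minimize }\E\left[\int_0^T\ell(t,\alpha_t)\d t\right]\quad\text{subject to}\quad\E[h(X_t^\alpha)]\ge a(t),\quad\forall t\in[0,T].
\end{equation}

\begin{theorem}[Realization of multipliers]\label{thm:every}
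Let $\mu\in\Mc^+[0,T]$ with $0\notin\supp\mu$. Assume that either
\begin{itemize}
\item[{\rm(i)}] $h$ is flat, or
\item[{\rm(ii)}] $h$ has finite order $k\ge2$ and $\supp\mu$ is finite.
\end{itemize}
Then there is a barrier $a\in C^\infty$ for which \eqref{linear} has a unique optimal control $\widehat\alpha$. At $\widehat\alpha$, the contact set is $\supp\mu$, {\rm MFCQ} holds, and every FJ pair is a positive multiple of $(1,\mu)$.
\end{theorem}

\begin{proof}
\emph{The barrier.} Apply Lemma \ref{lem:potential} with $f=g=0$ and $\psi_t=h$. The feedback in \eqref{feedback} is bounded and Lipschitz in $x$, so it defines a unique control $\widehat\alpha$. Put $\widehat a(t):=\E[h(\widehat X_t)]$.

In case (i), $\B L^jh=0$ for all $j$. It\^o's formula gives
\[
\frac{\d}{\d t}\E[L^jh(\widehat X_t)]=\E[L^{j+1}h(\widehat X_t)],\qquad j\ge0.
\]
Thus $\widehat a\in C^\infty[0,T]$, whatever $\mu$ is. Let $a:=\widehat a-\chi$, where $\chi\ge0$ is smooth and vanishes exactly on $\supp\mu$.

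In case (ii), $\widehat a'(t)=\E[Lh(\widehat X_t)]$ is Lipschitz. So at each point of $\supp\mu$ there is a parabola that touches $\widehat a$ there and lies strictly below it elsewhere. Glue these parabolas and a constant smaller than $\min\widehat a$ by a partition of unity. In both cases $a$ is smooth and $a\le\widehat a$, with equality exactly on $\supp\mu$.

\emph{Optimality.} For any control, It\^o's formula for $u_t(X_t^\alpha)$ and \eqref{HJB} give
\[
J(\alpha)=\E[u_0(\kappa)]+\int\E[h(X_t^\alpha)]\mu(\d t)+\E\left[\int_0^T\big(\ell(t,\alpha_t)+\alpha_t\cdot p_t+H(t,p_t)\big)\d t\right],
\]
where $p_t:=\B u_t(X_t^\alpha)$. For feasible $\alpha$, the second term is at least $\int a\,\d\mu$, with equality for $\widehat\alpha$. The third term is non-negative and vanishes only under \eqref{feedback}. Hence $\widehat\alpha$ is the unique optimal control. By Lemma \ref{lem:potential}, $\mu$ is a multiplier.

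\emph{Uniqueness.} Let $\mu'$ be another multiplier, with potential $u'$. Both potentials satisfy \eqref{feedback}. Since $\nabla_pH(t,\cdot)$ is injective and $m_t$ has full support, $\B u_t=\B u_t'$ for a.e. $t$. The nonlinear terms therefore cancel when we subtract the two equations \eqref{mild}, and
\begin{equation}\label{convolution}
\int_{(t,T]}\B P_{\tau-t}h\ (\mu-\mu')(\d\tau)=0\qquad\text{for a.e. }t\in(0,T).
\end{equation}
In both cases $h$ is not inert. Hence, for some $x$, some component $K(\tau)$ of $\B P_\tau h(x)$ is not identically zero. It is real-analytic on $(0,\infty)$, so $K_T:=K\mathbf 1_{[0,T]}$ has $\min\supp K_T=0$.

Let $\nu$ be the image of $\mu-\mu'$ under $\tau\mapsto T-\tau$. Its support lies in $[0,T)$ because $0\notin\Cc$. By \eqref{convolution}, $K_T*\nu=0$ on $(-\infty,T)$. By (F3), $\nu=0$, that is, $\mu'=\mu$.

Finally, if $(0,\mu'')$ were an FJ pair, then by linearity $\mu+\mu''$ would be a second multiplier. So no such pair exists, and MFCQ holds.
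\end{proof}

Proposition \ref{prop:finite} and Theorem \ref{thm:every} settle the question for problem \eqref{linear}. If $h$ is inert, the control has no effect on the constraint. Otherwise, a Cantor part occurs for some smooth barrier iff $h$ has infinite order. We can now state the main result.

\begin{corollary}[The quasi-analytic threshold]\label{cor:main}
Let $M$ be a weight sequence.
\begin{itemize}
\item[{\rm(i)}] Suppose that $\sum_jM_j/M_{j+1}=\infty$. In every problem \eqref{problem} satisfying Assumption \ref{ass} with $b,\sigma,h\in C_b^M$, multipliers have no Cantor part under {\rm MFCQ}. Atoms in $(0,T)$ can occur.
\item[{\rm(ii)}] Suppose that $\sum_jM_j/M_{j+1}<\infty$. Take $n=2$, $\sigma=I$, $B=(1,0)^\top$ and $\ell(t,v)=v^2/2$. There are $b,h\in C_b^M$ such that every $\mu\in\Mc^+[0,T]$ with $0\notin\supp\mu$ is, for some smooth barrier, the unique multiplier at the unique optimal control of \eqref{linear}, and {\rm MFCQ} holds.
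\end{itemize}
\end{corollary}

\begin{proof}
(i) The first claim is Theorem \ref{thm:qa}. For the second, take $n,\sigma,B$ as in (ii), $b(x)=(0,\sin x_1)^\top$ and $h(x)=\sin x_2$. Then $h$ has order two, and Theorem \ref{thm:every}(ii) applies.

(ii) By (F2), choose $\chi\in C_b^M(\R)$ with $\chi\ge0$, $\chi\ne0$ and $\supp\chi\subset(0,1)$. Set
\[
b(x):=\big(0,\ \chi(x_2-2)\sin x_1\big)^\top,\qquad h(x):=\int_{-\infty}^{x_2}\chi(s)\,\d s.
\]
Both belong to $C_b^M$. The support of $b$ is disjoint from that of $\nabla h$, so $L^jh=2^{-j}\partial_2^{2j}h$ does not depend on $x_1$. As $\B=\partial_1$, the function $h$ has infinite order.

Suppose that $h$ is inert. Then $w_\tau:=P_\tau h$ does not depend on $x_1$ and solves
\[
\partial_\tau w=\tfrac12\partial_2^2w+\chi(x_2-2)\sin(x_1)\,\partial_2w.
\]
Taking $x_1=0$ shows that $w$ solves the heat equation, so $\partial_2w_\tau>0$ everywhere for $\tau>0$. Taking $x_1=\pi/2$ then gives $\chi(x_2-2)\partial_2w=0$, a contradiction. Thus $h$ is flat, and Theorem \ref{thm:every}(i) applies.
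\end{proof}

\begin{remark}
The restriction $0\notin\supp\mu$ is forced by {\rm MFCQ}, since $\dot y_\beta(0)=0$ for every $\beta$. Hence Corollary \ref{cor:main}{\rm(ii)} describes exactly the measures that can occur under {\rm MFCQ}.
\end{remark}

\subsection{Deterministic state constraints}

Without noise and with deterministic controls, a dynamic expectation constraint is a classical state constraint $\phi(t,x_t)\ge0$. When the minimized Hamiltonian $\mathcal H$ is smooth, the optimality system takes the form
\begin{equation}\label{det}
\d x_t=\nabla_p\mathcal H(t,x_t,p_t)\d t,\qquad\d p_t=-\nabla_x\mathcal H(t,x_t,p_t)\d t+\nabla_x\phi(t,x_t)\mu(\d t).
\end{equation}
Here $p$ is right-continuous with bounded variation, and $\mu\in\Mc^+[0,T]$ is supported in $\{t;~\phi(t,x_t)=0\}$. For analytic data, Lemma \ref{lem:sep} applies without any condition on the order.

\begin{prop}\label{prop:det}
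Let $\mathcal H$ and the scalar function $\phi$ be real-analytic on $\R^{1+2n}$ and $\R^{1+n}$. If $\msc\ne0$ in \eqref{det}, then $\phi(t,x_t)=0$ for all $t\in[0,T]$. In particular, $\msc=0$ whenever $\phi(0,x_0)>0$.
\end{prop}

\begin{proof}
Let $\A$ be the real-analytic functions on $\Z=\R^{1+2n}$, and put
\[
z_t=(t,x_t,p_t),\qquad\D=(1,\nabla_p\mathcal H,-\nabla_x\mathcal H),\qquad\N=(0,0,\nabla_x\phi).
\]
Conditions (H1)-(H2) follow from \eqref{det}, because $x$ is Lipschitz and $p$ is right-continuous. Let $\Sigma$ be the common zero set of the countably many functions obtained from $\phi$ by applying finite words in $\D$ and $\N$, including the empty word. By Lemma \ref{lem:sep}, all these functions belong to $\I$. Hence $z_{t_0}\in\Sigma$ for some $t_0$.

We conclude by the classical invariance argument for analytic vector fields (cf. Nagano \cite{Nagano}). For constant $\lambda$, the closed set $\Sigma$ is invariant under the flow of $\lambda\D+(1-\lambda)\N$. Indeed, each defining function is analytic along an integral curve, and all its derivatives vanish at a point of $\Sigma$.

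Reparametrize $z$ by $t+\mu((0,t])$ and fill each jump with a segment, which is an integral curve of $\N$. The resulting Lipschitz curve solves $\widetilde z'=\lambda\D(\widetilde z)+(1-\lambda)\N(\widetilde z)$ for a measurable $\lambda$ with values in $[0,1]$. Approximate $\lambda$ in $L^1$ by step functions with values in $[0,1]$. The corresponding curves through $z_{t_0}$ lie in $\Sigma$ and converge uniformly to $\widetilde z$. Thus $\widetilde z$ lies in $\Sigma\subset\{\phi=0\}$.
\end{proof}

\subsection{An illustrative example: a McKean-Vlasov drift}

The model of \cite{BWY} allows the drift to depend on the law. We show that Theorem \ref{thm:qa}(ii) then fails, even with additive noise and trigonometric coefficients. Let $T=1$ and
\begin{equation}\label{MKV}
\d X_t^1=\alpha_t\d t+\d W_t^1,\qquad\d X_t^2=\big(\E[\sin X_t^1]\big)^2\d t+\d W_t^2.
\end{equation}
Take $h^0(x)=\sin x_1$ and $h(x)=\sin x_2$. As in \eqref{duality}, the SMP is equivalent to stationarity of the Lagrangian, and we use FJ pairs in that form.

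\begin{prop}\label{prop:MKV}
Let $\mu\in\Mc^+[0,1]$ have nowhere dense support $K\subset(0,1)$; for instance, let $\mu$ be a Cantor measure. There are a deterministic initial state and data $\ell,F,G,\Psi$ satisfying {\rm(A2)} such that problem \eqref{problem} with dynamics \eqref{MKV} has a unique optimal control. At this control {\rm MFCQ} holds and $\mu$ is the unique multiplier.
\end{prop}

\begin{proof}
Choose $\vartheta\in C^\infty(\R;[0,1])$ that vanishes exactly on $K$, and to infinite order there. Let $X_0=(\vartheta(0),0)$, and put
\[
s_\alpha(t):=\E[\sin X_t^1],\qquad I_\alpha(t):=\int_0^ts_\alpha(\tau)^2\d\tau\in[0,1],\qquad\Lambda(t):=\mu((t,1]).
\]
For $\widehat\alpha:=\vartheta'$, we have $\widehat s:=s_{\widehat\alpha}=e^{-t/2}\sin\vartheta$. The function $\Lambda$ is bounded and locally constant off $K$, while $\widehat s$ vanishes to infinite order on $K$. So $\Lambda\widehat s$ is smooth. Consider the problem
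\[
\text{minimize }\ \frac12\E\left[\int_0^1(\alpha_t-\vartheta'(t))^2\d t\right]-2\int_0^1\Lambda\widehat s\,s_\alpha\,\d t\quad\text{subject to}\quad I_\alpha\le I_{\widehat\alpha}+\vartheta\ \text{ on }[0,1].
\]
It has the form \eqref{problem}. Indeed, $I_\alpha(t)=\arcsin(e^{t/2}\E[\sin X_t^2])$, and $\arcsin$ extends smoothly from $[0,\sin1]$ to $\R$.

The control $\widehat\alpha$ is feasible with contact set $K$. By Fubini's theorem,
\[
J(\alpha)+\int I_\alpha\,\d\mu=\frac12\E\left[\int_0^1(\alpha_t-\widehat\alpha_t)^2\d t\right]+\int_0^1\Lambda(s_\alpha-\widehat s)^2\d t-\int_0^1\Lambda\widehat s^{\,2}\d t.
\]
The right-hand side is uniquely minimized at $\widehat\alpha$, and feasible controls satisfy $\int I_\alpha\d\mu\le\int I_{\widehat\alpha}\d\mu$. Hence $\widehat\alpha$ is the unique optimal control and $\mu$ is a multiplier.

Let $\widetilde\mu$ be another multiplier, with tail function $\widetilde\Lambda$. Subtracting the stationarity conditions in deterministic directions $\beta$ gives
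\[
\int_0^1(\Lambda-\widetilde\Lambda)(t)\,\widehat s(t)\,e^{-t/2}\cos\vartheta(t)\left(\int_0^t\beta_\tau\,\d\tau\right)\d t=0.
\]
Thus $\Lambda=\widetilde\Lambda$ off $K$, where both are locally constant and $\widehat s\cos\vartheta>0$. Since $K$ is nowhere dense and both functions are right-continuous, $\widetilde\mu=\mu$. MFCQ follows as in Theorem \ref{thm:every}.
\end{proof}

\begin{remark}
Remove the noise and the factors $e^{\pm t/2}$, and use deterministic controls. The same proof then shows that, in Proposition \ref{prop:det}, analytic dynamics with a smooth cost and a smooth constraint are not enough. We have not decided whether a Cantor part can be forced for a McKean-Vlasov diffusion when the costs and the constraint are analytic as well. Several simultaneous constraints and controlled diffusion coefficients are also outside our results.
\end{remark}

\appendix
\section{Proofs of Auxiliary Results}\label{app}

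\begin{proof}[Proof of Lemma \ref{lem:potential}]
Consider \eqref{BSDE} with $r_0=1$ along an arbitrary continuous adapted process $X$. It is linear with bounded coefficients, and
\[
Y_t=\E\Big[\Phi_{t,T}^\top\nabla g(X_T)+\int_t^T\Phi_{t,s}^\top\nabla f_s(X_s)\d s-\int_{(t,T]}\Phi_{t,s}^\top\nabla\psi_s(X_s)\mu(\d s)\,\Big|\,\mathcal F_t\Big].
\]
Here $\Phi$ is the fundamental matrix of the linear SDE with coefficients $\nabla b(X)$ and $\nabla\sigma(X)$. Since $\E[|\Phi_{t,s}|\,|\,\mathcal F_t]\le C$, we have $|Y|\le R$ for a constant $R$ that does not depend on $X$. Let $\widetilde H$ be smooth, compactly supported in $p$, and equal to $H$ for $|p|\le|B|R+1$.

We solve \eqref{mild} with $\widetilde H$ in place of $H$ by Picard iteration from $u^{(0)}=0$. Use the norms $\|u\|_{j,\lambda}:=\sup_te^{-\lambda(T-t)}\|u_t\|_j$. By \eqref{semigroup}, the iteration is a contraction for $\|\cdot\|_{1,\lambda}$ when $\lambda$ is large. For $j\ge1$, the chain rule gives
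\[
\|\widetilde H(t,\B\varphi)\|_j\le C_j(1+\|\varphi\|_j)^j+C_j\|\varphi\|_{j+1}.
\]
If the iterates are bounded in $C_b^j$, then \eqref{semigroup} yields
\[
\|u^{(i+1)}\|_{j+1,\lambda}\le C+C\lambda^{-1/2}\|u^{(i)}\|_{j+1,\lambda},
\]
with $C$ independent of $i$ and $\lambda$. So they are bounded in $C_b^{j+1}$. By induction and interpolation, they converge in every $C_b^j$, uniformly in $t$. The limit $u$ solves \eqref{mild} with $\widetilde H$. Fubini's theorem and $\partial_\tau P_\tau=LP_\tau$ give \eqref{HJB} with $\widetilde H$, and hence right-continuity.

By \eqref{HJB}, $u$ is the sum of a Lipschitz path in every $C_b^j$ and finitely many fixed smooth functions multiplied by deterministic functions of bounded variation. It\^o's formula therefore applies to $u$ and $\nabla u$. For any control, set $\bar Y_t:=\nabla u_t(X_t^\alpha)$ and $\bar Z_t:=(\nabla^2u_t\,\sigma)(X_t^\alpha)$. Using $\nabla Lu=L\nabla u+\mathcal G(\cdot,\nabla u,\nabla^2u\,\sigma)$, we obtain $\bar Y_T=\nabla g(X_T^\alpha)$ and
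\begin{align}\label{barY}
\d\bar Y_t&=-\big(\mathcal G(X_t^\alpha,\bar Y_t,\bar Z_t)+\nabla f_t(X_t^\alpha)\big)\d t+\nabla\psi_t(X_t^\alpha)\mu(\d t)+\bar Z_t\d W_t\nonumber\\
&\quad+\nabla^2u_t(X_t^\alpha)B\big(\alpha_t+\nabla_p\widetilde H(t,B^\top\bar Y_t)\big)\d t.
\end{align}
Start the state at any $(t,x)$ and use the feedback $-\nabla_p\widetilde H(\cdot,\B u)$. The last line of \eqref{barY} vanishes, so $|\nabla u_t(x)|\le R$. Hence $\widetilde H$ can be replaced by $H$ throughout.

If \eqref{feedback} holds, then $(\bar Y,\bar Z)$ solves \eqref{BSDE} by \eqref{barY}, and \eqref{SMP} follows. Conversely, assume \eqref{SMP}, so that $\widehat\alpha_t=-\nabla_pH(t,B^\top Y_t)$. Then $\bar Y-Y$ solves a BSDE with zero terminal value, no measure term, and a driver bounded by $C(|\bar Y-Y|+|\bar Z-Z|)$. Thus $\bar Y=Y$, which gives \eqref{feedback}.

Finally, the control \eqref{feedback} is bounded. By Girsanov's theorem, $m_t$ is equivalent to the law at time $t$ of the uncontrolled diffusion. The latter has full support for $t>0$ by uniform ellipticity.
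\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iterates}]
The $n^2+n$ coefficients of $L$ belong to $C_b^M$. For $|\gamma|\le1$, $\partial^\gamma L^j\varphi$ is a sum of $(n^2+n)^j$ expressions. Each is obtained from $\varphi$ by $j$ multiplications by coefficients and at most $2j+1$ differentiations.

Expand one such expression by the Leibniz rule into monomials $\prod_i\partial^{\gamma_i}c_i$, where each $c_i$ is $\varphi$ or a coefficient. Give this monomial the weight $\prod_i|\gamma_i|!$. A multiplication leaves the weight unchanged. A differentiation replaces a monomial by monomials whose total weight is larger by the factor $\sum_i(|\gamma_i|+1)\le3j+2$. The final total weight is therefore at most
\[
(3j+2)^{2j+1}\le(2e)^{2j+1}(2j+1)!.
\]
Since $\prod_i\bar M_{|\gamma_i|}\le\bar M_{2j+1}$, each monomial is bounded by its weight times $C^{j+1}\bar M_{2j+1}$. Summing proves the claim.
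\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BWY} L. Bo, J. Wang and X. Yu (2024): Extended mean-field control under constraints: The generalized Fritz-John conditions and Lagrangian method. arXiv:2408.06865.

\bibitem{BS} F. Boarotto and M. Sigalotti (2019): Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 36, 327--346.

\bibitem{CC} L.-P. Chaintron and G. Conforti (2024): Regularity and stability for the Gibbs conditioning principle on path space via McKean-Vlasov control. Preprint.

\bibitem{Chernoff} P. R. Chernoff (1975): Quasi-analytic vectors and quasi-analytic functions. \emph{Bull. Amer. Math. Soc.} 81, 637--646.

\bibitem{Daudin} S. Daudin (2023): Optimal control of the Fokker-Planck equation under state constraints in the Wasserstein space. \emph{J. Math. Pures Appl.} 175, 37--75.

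\bibitem{FZZ} H. Frankowska, H. Zhang and X. Zhang (2019): Necessary optimality conditions for local minimizers of stochastic optimal control problems with state constraints. \emph{Trans. Amer. Math. Soc.} 372, 1289--1331.

\bibitem{Hager} W. W. Hager (1979): Lipschitz continuity for constrained processes. \emph{SIAM J. Control Optim.} 17, 321--338.

\bibitem{HSV} R. F. Hartl, S. P. Sethi and R. G. Vickson (1995): A survey of the maximum principles for optimal control problems with state constraints. \emph{SIAM Rev.} 37, 181--218.

\bibitem{Hormander} L. H\"ormander (1990): \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer.

\bibitem{HTX} Y. Hu, S. Tang and Z. Q. Xu (2022): Optimal control of SDEs with expected path constraints and related constrained FBSDEs. \emph{Probab. Uncertain. Quant. Risk} 7, 365--384.

\bibitem{JLS} D. H. Jacobson, M. M. Lele and J. L. Speyer (1971): New necessary conditions of optimality for control problems with state-variable inequality constraints. \emph{J. Math. Anal. Appl.} 35, 255--284.

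\bibitem{Kannai} Y. Kannai (1977): Off diagonal short time asymptotics for fundamental solutions of diffusion equations. \emph{Comm. Partial Differential Equations} 2, 781--830.

\bibitem{Lunardi} A. Lunardi (1995): \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser.

\bibitem{Nagano} T. Nagano (1966): Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan} 18, 398--404.

\bibitem{Norris} J. Norris (1986): Simplified Malliavin calculus. \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204, 101--130. Springer.

\bibitem{Qian} R. Qian (2026): Generalized mean-reflected McKean-Vlasov BSDEs: Well-posedness and a Markovian PDE representation. arXiv:2604.14893.

\bibitem{Robbins} H. Robbins (1980): Junction phenomena for optimal control with state-variable inequality constraints of third order. \emph{J. Optim. Theory Appl.} 31, 85--99.

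\bibitem{Saks} S. Saks (1937): \emph{Theory of the Integral}, 2nd ed. Monografie Matematyczne 7.

\bibitem{UT} F. Urrea and E. Treum\'un (2026): Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces. arXiv:2609.17197.
\end{thebibliography}

\end{document}
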